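\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sE}{\mathsf E}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sN}{\mathsf N}
\newcommand{\rB}{\mathrm B}
\newcommand{\EMB}{\mathsf E_{\mathrm{MB}}}
\newcommand{\De}{\Delta_{\mathrm{edge}}}
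\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\xb}{\mathbf x}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Conditional Edge Laws of the Multiplier Bootstrap:\\
The Critical Variance and the Airy$_1$ Line Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap inference for the spectral edge of a large covariance matrix rests on the conditional law, given the data, of the largest non-spiked bootstrap eigenvalues. Ding, Hu and Xie showed that this law is asymptotically Gaussian when the multiplier variance $s^2$ tends to zero but exceeds $n^{-1/3}$ by a power of $n$. We determine the law for every rate at which $s^2$ tends to zero. If $n^{1/3}s^2\to\infty$, however slowly, the eigenvalues share one Gaussian fluctuation around a deterministic center. If $s^2$ is of order $n^{-1/3}$, which is the order selected by the existing calibration rule, the limit is the transition kernel of the Airy$_1$ line ensemble, started from the observed edge eigenvalues and shifted by an independent Gaussian. If $n^{1/3}s^2\to0$, a second Gaussian law appears, with a data-dependent center and three times the variance. As a consequence, we obtain necessary and sufficient conditions for conditional asymptotic normality, and the limiting coverage of the bias-corrected interval in each regime. The population covariance is general, the data need not be Gaussian, and the spikes need to exceed the BBP threshold only by $n^{-1/3+\delta}$.
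\end{abstract}

\section{Introduction}

The multiplier bootstrap reweights the observations at random and measures the variability of a statistic by its conditional law given the data. For eigenvalues at the edge of the bulk spectrum, this law depends strongly on the size of the weights. \citet{DHX} proved that it is Gaussian for chi-squared multipliers with variance of order $n^{-1/3+c}$, $0<c<1/3$, and built a confidence interval for the edge on this fact. Their calibration rule, however, selects between $n^{1/3}/5$ and $5n^{1/3}$ degrees of freedom. The variance is then of exact order $n^{-1/3}$, and their theorem does not apply. In this paper we find the conditional law at this critical order and on both sides of it.

We work with the model analyzed in \citet[Section 3]{DHX}. Let $X=(\xb_1,\dots,\xb_n)$ be a $p\times n$ matrix with i.i.d.\ centered entries of variance $1/n$. Let $\Xi^2=\diag(\xi_1^2,\dots,\xi_n^2)$ contain i.i.d.\ multipliers with mean $1$ and variance $s^2$, independent of $X$. The sample and bootstrap covariance matrices are
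\[
Q=\Sigma^{1/2}XX^\top\Sigma^{1/2},\qquad
Q_{\mathrm{MB}}=\Sigma^{1/2}X\Xi^2X^\top\Sigma^{1/2},
\]
with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and $\lambda_1\ge\lambda_2\ge\cdots$, respectively. The matrix $\Sigma$ is obtained from $\Sigma_0=\sum_{i=1}^p\sigma_i\mathbf v_i\mathbf v_i^\top$, where $\sigma_1\ge\dots\ge\sigma_p$, by replacing $\sigma_1,\dots,\sigma_r$ with spikes $\widetilde\sigma_1,\dots,\widetilde\sigma_r$. Let $\sfb$ be the minimizer on $(-\sigma_1^{-1},0)$ of the convex function
\[
f(x)=-\frac1x+\frac1n\sum_{i=1}^p\frac{\sigma_i}{1+\sigma_ix}.
\]
The spectral edge is $\sE=f(\sfb)$, and the Tracy--Widom scale is $(\gamma n^{2/3})^{-1}$ with $\gamma=(f''(\sfb)/2)^{-1/3}$. The parameter that governs the bootstrap is
\begin{equation}\label{eq_tn}
t_n=(\gamma\sE)^2\,n^{1/3}s^2 .
\end{equation}

\subsection{Summary of related literature}

The first line of related work concerns resampled edge eigenvalues. \citet{EKP} documented the failure of the ordinary bootstrap in high dimensions. For random weights, \citet{DXYZ} split the largest eigenvalue into a random edge and a Tracy--Widom fluctuation, and obtained Gaussian, Tracy--Widom and mixed \emph{unconditional} limits. The conditional theorem of \citet{DHX} uses the same splitting. The closest later result is that of \citet{Xie}. For a class of bounded multipliers, he finds a Gaussian conditional limit when the variance is polynomially larger than $n^{-1/3}$, and a collapse to a point mass when it is polynomially smaller. These results leave open the critical order and the fluctuation inside the point mass. Both questions depend on the joint law of the spectra of $Q$ and $Q_{\mathrm{MB}}$, which the splitting does not provide.

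The second line concerns a single matrix. We use the edge universality of \citet{LS} and \citet{KY}, and the local law of \citet{Yang} for separable covariance matrices. The Tracy--Widom law for separable matrices is due to \citet{DY22}, under a further condition on the population spectrum. We need only tightness, which we prove without that condition. Our treatment of spikes is the usual finite-rank argument, as in \citet{BKYY} and \citet{DY21}.

The third line concerns edge dynamics. The Airy$_1$ line ensemble is the edge limit of Dyson Brownian motion with $\beta=1$ \citep{Sodin,Landon}. \citet{HZ} characterized it through an equation for its Stieltjes transform, and their theorem is an essential input here. See \citet{HXX} for further dynamical universality results. For the minors of a Wigner matrix, \citet{BCEHK} proved a transition with three regimes, and our treatment of small variances shares with theirs the use of a martingale central limit theorem.

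\subsection{Main results and novelties}

Theorem~\ref{thm_main} gives the joint conditional law of $\lambda_{r+1},\dots,\lambda_{r+K}$ in the three cases $t_n\to\infty$, $t_n\to t\in(0,\infty)$ and $t_n\to0$. The first case extends Theorem~3.1 of \citet{DHX}: it removes the polynomial margins and the separation condition on the spikes, and it corrects the variance constant. The other two cases are the main contribution. At the critical order, a bootstrap replicate behaves as if the observed edge eigenvalues had followed Dyson Brownian motion for time $t$ and had then been translated by an independent $\mathcal N(0,t)$ variable.

Corollary~\ref{cor_iff} shows that the Gaussian ranges cannot be enlarged. A conditional normal approximation with deterministic centering and scaling holds if and only if $n^{1/3}s^2\to\infty$. At the critical order there is no normal approximation, even with data-dependent centering and scaling. Corollary~\ref{cor_cover} gives the coverage of the confidence interval in each regime. It also shows that the number of spikes can be estimated at separation $n^{-1/3+\delta}$ from the BBP threshold, whereas \citet{DHX} require more than $n^{-1/6}$.

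Section~\ref{sec_proc} describes the procedure, and Section~\ref{sec_theory} states the results and outlines the proofs. The complete proofs are in the supplement.

\section{The bootstrap procedure}\label{sec_proc}

\subsection{Admissible multipliers and their constructions}

Fix a small constant $\tau\in(0,1)$, and put
\[
\psi(x)=1+xf(x)=\frac1n\sum_{i=1}^p\frac{\sigma_ix}{1+\sigma_ix},\qquad
\kappa=\psi(\sfb)=1+\sE\sfb<0,\qquad
J=\Big[\tau,\,1+\frac{1-\tau}{|\kappa|}\Big].
\]

\begin{definition}\label{def_mult}
A multiplier $\xi^2\ge0$, whose law depends on $n$, is \emph{admissible} if
\begin{enumerate}[(i)]
\item $\E\xi^2=1$ and $0<s^2=\Var(\xi^2)\to0$;
\item $\E|\xi^2-1|^k\le C_ks^k$ for every $k$;
\item $n\,\P(\xi^2\notin J)\to0$.
\end{enumerate}
\end{definition}

\begin{example}
If $s\le n^{-c}$ for some $c>0$, then (iii) follows from (ii). The multiplier $\chi^2_{\sN}/\sN$ has $s^2=2/\sN$. By Chernoff's bound it is admissible whenever $\sN\ge C\log n$ with $C$ large. The symmetric two-point multiplier $1\pm s$ is admissible whenever $s\to0$.
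\end{example}

\subsection{Edge inference from bootstrap eigenvalues}

Fix integers $r_0>r$ and $\rB\ge2$. Let $\lambda_{r_0,1},\dots,\lambda_{r_0,\rB+1}$ be the $r_0$-th eigenvalues of bootstrap replicates with independent multipliers. Let $\bar\lambda$ be the mean of the first $\rB$ of them, and let $\mathfrak s^2=\rB^{-1}\sum_{k\le \rB}(\lambda_{r_0,k}-\bar\lambda)^2$. The interval and the spike estimator of \citet{DHX} have the form
\begin{equation}\label{eq_CI}
\widehat\sE^{\pm}=\lambda_{r_0,\rB+1}+\mu_{r_0}-\bar\lambda\pm c_\alpha\mathfrak s,
\qquad
\widehat r=\#\{i\le r_0:\mu_i>\widehat\sE^+\}.
\end{equation}
They let $\rB$ grow and take $c_\alpha$ to be a normal quantile. We keep $\rB$ fixed and, in the spirit of \citet{Lam}, take $c_\alpha$ to be $\sqrt{(\rB+1)/(\rB-1)}$ times the upper $\alpha/2$ quantile of Student's law with $\rB-1$ degrees of freedom. This tends to the normal quantile as $\rB\to\infty$.

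\section{Theoretical results}\label{sec_theory}

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The entries of $X$ are real and i.i.d., with $\E x_{ij}=0$, $\E x_{ij}^2=1/n$, and $\E|\sqrt n\,x_{ij}|^k\le C_k$ for every $k$.
\item $\tau\le p/n\le\tau^{-1}$, $\ \tau\le\sigma_p\le\sigma_1\le\tau^{-1}$, and $1+\sigma_1\sfb\ge\tau$.
\item The number $r\ge0$ is fixed, and $\widetilde\sigma_i\ge-\sfb^{-1}+n^{-1/3+\delta}$ for $i\le r$ and some constant $\delta>0$.
\end{enumerate}
\end{assumption}

The last condition in (ii) is the usual regularity of the edge. Together with $f'(\sfb)=0$, (ii) implies that $|\sfb|$, $\sE$, $\gamma$ and $|\kappa|$ are of order one. The spikes may coincide and may be arbitrarily large.

\subsection{Some background in random matrix theory}

Let $\nu\ne\delta_0$ be a compactly supported law of nonnegative weights. For $z\in\C_+$, the system
\begin{equation}\label{eq_system}
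m_1=\frac1n\sum_{i=1}^p\frac{\sigma_i}{-z(1+\sigma_im_2)},\qquad
m_2=\int\frac{w\,\nu(\mathrm dw)}{-z(1+wm_1)}
\end{equation}
has a unique solution in $\C_+^2$. The functions $m_1,m_2$ are Stieltjes transforms of positive measures. On $(0,\infty)$ these have the same support as the limiting spectral law of the weighted non-spiked matrix \citep{CH}. Denote the right endpoint of the support by $\sE_\nu$. With $F$ the law of $\xi^2$ conditioned on $\xi^2\in J$, the bootstrap edge and the edge bias are
\[
\EMB=\sE_F,\qquad \De=\sE-\EMB .
\]
Some truncation is necessary in this definition, because an unbounded weight law produces an unbounded support.

The Airy$_1$ line ensemble $\cA=(\cA_i(t))_{i\ge1,\,t\in\R}$ is the limit in law, as $m\to\infty$, of $m^{1/6}\ell_i(tm^{-1/3})-2m^{2/3}$. Here $\ell_1\ge\dots\ge\ell_m$ is the stationary solution of
\[
\mathrm d\ell_i=\sqrt2\dd B_i+\sum_{j\ne i}\frac{\mathrm dt}{\ell_i-\ell_j}-\frac{\ell_i}2\dd t .
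\]
The ensemble is stationary and reversible. The configuration $\cA(0)$ is the GOE edge point process, whose points are distinct and have continuous laws. In particular $\cA_1(0)$ has the Tracy--Widom law. Let $P_t(x,\cdot)$ be the conditional law of $\cA(t)$ given $\cA(0)=x$. For a fixed integer $K$, define
\begin{equation}\label{eq_kernel}
\mathcal K_t(x,\cdot)=\text{law of }\big(V_i+\sqrt t\,Z\big)_{i\le K},
\qquad V\sim P_t(x,\cdot)\text{ and } Z\sim\mathcal N(0,1)\text{ independent}.
\end{equation}

\subsection{Conditional law of the largest non-spiked bootstrap eigenvalues}

\begin{theorem}\label{thm_main}
Suppose that Assumption~\ref{ass} holds and that the multipliers are admissible. Fix $K\ge1$, and let $Z,Z_1,\dots,Z_K$ be independent standard Gaussian variables.
\begin{enumerate}[(i)]
\item If $t_n\to\infty$, the conditional law given $X$ of
\[
\frac{\sqrt n}{\sE s}\big(\lambda_{r+i}-\sE+\De\big)_{i\le K}
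\]
converges weakly, in probability, to the law of $(Z,\dots,Z)$. Here Assumption~\ref{ass}(iii) may be weakened to $\widetilde\sigma_i\ge\sigma_i$ with $r$ fixed.

\item If $t_n\to t\in(0,\infty)$, let $\cL_n$ be the conditional law given $X$ of $\gamma n^{2/3}(\lambda_{r+i}-\sE+\De)_{i\le K}$. Then
\[
\Big(\big(\gamma n^{2/3}(\mu_{r+i}-\sE)\big)_{i\ge1},\ \cL_n\Big)
\ \xrightarrow{\ d\ }\ \Big(\cA(0),\ \mathcal K_t(\cA(0),\cdot)\Big),
\]
for the product topology on sequences and the weak topology on measures.

\item If $t_n\to0$, the conditional law given $X$ of
\[
\frac{\sqrt n}{\sE s}\big(\lambda_{r+i}-\mu_{r+i}+\De\big)_{i\le K}
\]
converges weakly, in probability, to the law of $(Z+\sqrt2\,Z_i)_{i\le K}$.
\end{enumerate}
\end{theorem}

The three statements also hold along subsequences, so they cover every admissible sequence of multipliers. In (i), the bootstrap forgets the sample eigenvalues to leading order. In (ii), it remembers them, and its conditional law stays random in the limit. In (iii), each bootstrap eigenvalue follows its own sample eigenvalue, and distinct eigenvalues have limiting correlation $1/3$.

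\begin{remark}
The variance parameter in (i) is $\sE^2s^2$. The parameter in \citet[(3.11)]{DHX} simplifies to $\sE^4\sfb^6s^2$, since their constants are $\mathfrak C_1=\sE^{-1}$ and $\mathfrak C_2=(\sE\sfb)^{-2}$. That expression is homogeneous of degree $-2$ in $\Sigma_0$, whereas a variance of eigenvalues must have degree $2$. The slip does not affect their studentized interval. Our value agrees with the small-variance limit of \citet[(3.12)]{Xie}.
\end{remark}

\begin{corollary}\label{cor_iff}
Under the assumptions of Theorem~\ref{thm_main}, consider the statement
\begin{equation}\label{eq_normal}
\sup_{x\in\R}\Big|\P\Big(\frac{\lambda_{r+1}-a_n}{c_n}\le x\,\Big|\,X\Big)-\Phi(x)\Big|\to0\quad\text{in probability},
\end{equation}
where $\Phi$ is the standard normal distribution function.
\begin{enumerate}[(a)]
\item It holds for some deterministic $a_n$ and $c_n>0$ if and only if $n^{1/3}s^2\to\infty$.
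\item It holds for some $X$-measurable $a_n$ and $c_n>0$ if and only if $n^{1/3}s^2$ has no limit point in $(0,\infty)$.
\end{enumerate}
\end{corollary}

\subsection{Accuracy of the interval and estimation of the number of spikes}

\begin{corollary}\label{cor_cover}
Under the assumptions of Theorem~\ref{thm_main}, let $\pi_n=\P(\widehat\sE^-\le\sE\le\widehat\sE^+\mid X)$ and $i=r_0-r$.
\begin{enumerate}[(i)]
\item If $t_n\to\infty$, then $\pi_n\to1-\alpha$ in probability. If in addition $t_n=n^{o(1)}$, then $\P(\widehat r=r\mid X)\to1-\alpha/2$ in probability.
\item If $t_n\to t\in(0,\infty)$, then
\[
\pi_n\xrightarrow{\ d\ }\P\big(|\cA_i(0)+V_{\rB+1}-\bar V|\le c_\alpha\mathfrak s_V\,\big|\,\cA(0)\big).
\]
Here, given $\cA(0)$, the $V_k$ are independent copies of $\cA_i(t)+\sqrt t\,Z$, and $\bar V,\mathfrak s_V$ are formed from $V_1,\dots,V_\rB$ in the same way as $\bar\lambda,\mathfrak s$.
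\item If $t_n\to0$, then $\pi_n\to0$ in probability.
\end{enumerate}
\end{corollary}

For example, chi-squared multipliers with $\sN=\lfloor n^{1/3}/\log n\rfloor$ give both conclusions of (i) for every $\delta>0$. In (ii), the limit depends on $\Sigma_0$, $p/n$ and the multiplier law only through $t$. A calibration on a reference model therefore carries over when $t_n$ is matched, and $t_n$ depends on $\Sigma_0$ through $\gamma\sE$. For $\Sigma_0=I$ one has $(\gamma\sE)^2=(p/n)^{1/3}(1+\sqrt{p/n})^{4/3}$. The three calibrated values $\sN=4,9,15$ in \citet[Section 4.1]{DHX} then correspond to $t_n\approx5.6,\,3.9,\,3.5$.

\subsection{Proof strategies}

Part (i) follows the splitting of \citet{DXYZ}. To remove the polynomial margin, we show that the eigenvalues are within $O_\P(n^{-2/3})$ of the random edge, with no factor $n^\epsilon$. This comes from an $L^2$ bound on the self-consistent equation in terms of its own solution, an idea used for $\beta$-ensembles by \citet{BMP}.

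For (ii) and (iii), we insert the multipliers one at a time and follow the Stieltjes transform of the edge eigenvalues. After normalization, the characteristic polynomial is affine in $\beta=(w-1)/(1+\kappa(w-1))$, where $w$ is the weight of a column. We divide all multipliers by the constant that makes $\beta$ centered. This only rescales the eigenvalues, and it removes the bias of order $s^2$, which is far larger than the edge scale at criticality. The remaining drift and quadratic variation involve products of two diagonal resolvent entries. We show that averages of these products are, to leading order, functions of the Stieltjes transform alone.

The limiting equation is that of \citet{HZ}, after a Brownian translation and a parabolic change of frame. Their theorem gives uniqueness in law. Two changes of measure turn this into a statement conditional on the data and show that the translation is independent. When $t_n\to0$, the same decomposition holds with errors $o(t_n)$, and (iii) follows from the martingale central limit theorem.

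\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Some preliminary results}

\subsection{Notation and the deterministic edge}

We write $A\prec B$, or $A=O_\prec(B)$, if $\P(|A|>n^cB)\le n^{-D}$ for all $c,D>0$ and large $n$, uniformly in all parameters. An event holds with \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. Every variable whose expectation we estimate has moments bounded by powers of $n$. Hence its $\prec$-bounds pass to $L^k$ norms $\|\cdot\|_k$ and to the partial expectations $\E_j$ over the column $\xb_j$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We may assume $\delta\le1/12$, and we set
\[
\epsilon=\delta/10,\qquad \Psi=n^{-1/3+\epsilon},\qquad
\cD=\{\omega:|\omega|\le n^{2\epsilon},\ |\Im\omega|\ge n^{-\epsilon}\},\qquad
a=1-\kappa=-\sE\sfb .
\]
Our estimates on $\cD$ remain valid if its two bounds are changed by constant factors. By Cauchy's formula, they may therefore be differentiated at a cost $n^\epsilon$ per derivative.

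Conditioning on the event that all $\xi_j^2$ lie in $J$ changes the law of $\Xi$ by $o(1)$ in total variation. From now on, the multipliers have law $F$. By the Cauchy--Schwarz inequality, they satisfy
\begin{equation}\label{eq_trunc}
\E\xi^2=1+o(s/\sqrt n),\qquad \E(\xi^2-1)^2=s^2(1+o(1)),\qquad \E|\xi^2-1|^k\le 2C_ks^k .
\end{equation}
Put $w_+=1+(1-\tau/2)/|\kappa|$, and define
\[
\Gamma(w;S,y)=\frac{w-S}{S+y(w-S)},\qquad
\chi_\nu(u)=\int\frac{wu\,\nu(\mathrm dw)}{1+wu},\qquad
d(\nu)=\Big|\int(w-1)\dd\nu\Big|+\int(w-1)^2\dd\nu .
\]
The function $S_\nu$ in the next lemma is a reparametrized reciprocal of Voiculescu's $S$-transform.

\begin{lemma}\label{lem_edge}
There is a constant $c_0>0$ such that the following holds for every law $\nu$ on $[0,w_+]$ with $d=d(\nu)\le c_0$.
\begin{enumerate}[(a)]
\item On a complex neighborhood of $[\kappa,0]$ of fixed width, the equation $\int\Gamma(w;S,y)\,\nu(\mathrm dw)=0$ has an analytic solution $S=S_\nu(y)=1+O(d)$. Moreover, $\partial_S\int\Gamma\dd\nu=-1+O(d+|S-1|)$ for $S$ near $1$, and
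\begin{equation}\label{eq_chi}
\chi_\nu\Big(\frac{y}{(1-y)S_\nu(y)}\Big)=y .
\end{equation}
\item On a fixed neighborhood of $\sfb$, the function $f_\nu(x)=f(x)S_\nu(\psi(x))$ satisfies $f_\nu''\asymp1$ and has a minimizer $x_\nu=\sfb+O(d)$. We have $\sE_\nu=f_\nu(x_\nu)$ and $u_\nu:=m_1(\sE_\nu)=\kappa/a+O(d)$, and $|m_2(z)-x_\nu|\le C|z-\sE_\nu|^{1/2}$ near $\sE_\nu$. In particular, $1+\sigma_1x_\nu\ge c$ and $1+w_+u_\nu\ge c$.
\item $\displaystyle \sE_\nu=\sE\, S_\nu(\kappa)-\Big(\frac14+O(d)\Big)\gamma^3\sE^4\Big(\int\Gamma(w;S_\nu(\kappa),\kappa)^2\,\nu(\mathrm dw)\Big)^2$.
\end{enumerate}
\end{lemma}

This lemma and the other auxiliary results that are not cited are proved in Section~\ref{sec_aux}.

\subsection{Resolvent estimates}\label{sec_res}

Let $W=\diag(w_1,\dots,w_n)$ be deterministic, with empirical law $\nu$. Let $\lambda_i^0(W)$ and $\lambda_i(W)$ be the eigenvalues of $W^{1/2}X^\top\Sigma_0XW^{1/2}$ and $W^{1/2}X^\top\Sigma XW^{1/2}$. These matrices differ by a positive semidefinite matrix of rank at most $r$, so
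\begin{equation}\label{eq_interlace}
\lambda^0_{r+i}(W)\le\lambda_{r+i}(W)\le\lambda_i^0(W).
\end{equation}
Define
\[
H=(XWX^\top-z\Sigma_0^{-1})^{-1},\qquad
\cG=(W^{1/2}X^\top\Sigma_0XW^{1/2}-z)^{-1},\qquad T=z\cG .
\]
A tilde means that $\Sigma_0$ is replaced by $\Sigma$. A superscript $(\cI)$ means that the weights with indices in $\cI$ are set to zero. We use two known results, both valid under Assumption~\ref{ass}(i) and (ii).

\begin{theorem}[{\citealp[Theorems 3.6 and 3.8]{Yang}}]\label{thm_local}
Let $W\ge0$ be diagonal and bounded, with at least half of its diagonal entries at least $\tau/2$. Suppose that $1+\sigma_1m_2(\sE_\nu)\ge c$ and $1+\|W\|m_1(\sE_\nu)\ge c$. Then $\lambda_1^0(W)-\sE_\nu\prec n^{-2/3}$. For deterministic unit vectors $\mathbf u,\mathbf v$, and for $z$ in a small fixed neighborhood of $\sE_\nu$ with $\Im z\ge n^{-1+c}$,
\[
\mathbf u^\top\Big(H+z^{-1}\big(\Sigma_0^{-1}+m_2(z)\big)^{-1}\Big)\mathbf v
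\prec n^{-1/2}+\sqrt{\frac{\Im m_2(z)}{n\Im z}}+\frac1{n\Im z}.
\]
No condition on the third moment is needed, because $W$ is diagonal.
\end{theorem}

\begin{theorem}[{\citealp{LS}; \citealp[Theorem 3.18 and Corollary 3.19]{KY}}]\label{thm_TW}
For fixed $k$, the vector $(\gamma n^{2/3}(\lambda_i^0(I)-\sE))_{i\le k}$ converges in law to $(\cA_i(0))_{i\le k}$.
\end{theorem}

Call $W$ \emph{regular} if its diagonal entries lie in $[\tau/2,w_+]$ and $d(\nu)\le c_0/2$. Let $W$ be regular, let $|\cI|\le3$, and let
\begin{equation}\label{eq_domain}
|z-\sE_\nu|\le Cn^{-2/3+2\epsilon},\qquad |\Im z|\ge C^{-1}n^{-2/3-\epsilon}.
\end{equation}
Setting three weights to zero changes $S_\nu$, $x_\nu$ and $\sE_\nu$ by $O(1/n)$. Hence Lemma~\ref{lem_edge} and Theorem~\ref{thm_local} give
\begin{equation}\label{eq_iso}
\mathbf u^\top(H^{(\cI)}-\Pi)\mathbf v\prec\Psi,\qquad
\Pi=-\sE_\nu^{-1}(\Sigma_0^{-1}+x_\nu)^{-1},\qquad n^{-1}\tr\Pi=u_\nu .
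\end{equation}
For a deterministic matrix $A$ and $j\ne l$, we have the standard bounds
\begin{equation}\label{eq_quad}
\|\xb_j^\top A\xb_j-n^{-1}\tr A\|_k+\|\xb_j^\top A\xb_l\|_k\le C_k\|A\|_F/n .
\end{equation}
Put $q_j=\xb_j^\top H^{(j)}\xb_j$ and $q_{jl}=\xb_j^\top H^{(jl)}\xb_l$. The Woodbury and Schur identities give $I+T=W^{1/2}X^\top HXW^{1/2}$ and
\begin{equation}\label{eq_schur}
H^{(j)}-H=\frac{w_jH^{(j)}\xb_j\xb_j^\top H^{(j)}}{1+w_jq_j},\qquad
T_{\cI\cI}=-\big(I+W_\cI^{1/2}X_\cI^\top H^{(\cI)}X_\cI W_\cI^{1/2}\big)^{-1}.
\end{equation}
In particular, $T_{jj}=-(1+w_jq_j)^{-1}$. From \eqref{eq_iso}--\eqref{eq_schur} we obtain, in this order,
\begin{equation}\label{eq_apriori}
\begin{gathered}
\max_i|H^{(\cI)}_{ii}|\prec1,\qquad \|H^{(\cI)}\|_F\prec n\Psi,\qquad
|n^{-1}\tr H^{(\cI)}-u_\nu|+|q_j-u_\nu|+|q_{jl}|\prec\Psi,\\
\|H^{(\cI)}-H^{(\cI\setminus j)}\|_*\le C\|H^{(\cI)}\xb_j\|^2\prec n\Psi^2\qquad(j\in\cI).
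\end{gathered}
\end{equation}
The inequality in the second line holds with overwhelming probability, since $1+w_ju_\nu\ge c$.

We also use the $L^2$ form of fluctuation averaging \citep[see][]{EKYY}. If $F_j^{(l)}$ does not depend on $\xb_l$, then, for sums over any set of columns,
\begin{equation}\label{eq_FA}
\Big\|\sum_j(1-\E_j)F_j\Big\|_2^2\le\sum_j\|(1-\E_j)F_j\|_2^2+\sum_{j\ne l}\|(1-\E_j)(F_j-F_j^{(l)})\|_2^2 .
\end{equation}
Indeed, the operators $1-\E_j$ are commuting orthogonal projections. The $(j,l)$ cross term is therefore the inner product of the images of $F_j-F_j^{(l)}$ and $F_l-F_l^{(j)}$ under $(1-\E_j)(1-\E_l)$. In particular,
\begin{equation}\label{eq_FA2}
F_j\prec\Psi^m,\quad F_j-F_j^{(l)}\prec\Psi^{m+1}
\quad\Longrightarrow\quad
\Big\|\frac1n\sum_j(1-\E_j)F_j\Big\|_2\prec\Psi^{m+1}.
\end{equation}

\begin{proposition}\label{prop_tight}
Let $W$ be regular. Put $\gamma_\nu=(f_\nu''(x_\nu)/2)^{-1/3}$ and
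\[
Y_W(\omega)=\frac{n^{1/3}}{\gamma_\nu}\Big(\frac1n\tr W\cG(z)-x_\nu\Big),\qquad z=\sE_\nu+\frac{\omega}{\gamma_\nu n^{2/3}} .
\]
The following statements hold uniformly in $W$.
\begin{enumerate}[(a)]
\item For each fixed $\eta\ge1$, $\|Y_W(\ii\eta)-\sqrt{\ii\eta}\|_2\le C/\eta+o(1)$, with $C$ independent of $\eta$.
\item For each fixed $i$, $\lambda_i^0(W)-\sE_\nu=O_\P(n^{-2/3})$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem_spike}
Let $W$ be regular with $d(\nu)\le\Psi$. For $z$ as in \eqref{eq_domain} and $|\cI|\le1$,
\[
\|\widetilde H^{(\cI)}-H^{(\cI)}\|_*+|\tr\widetilde\cG-\tr\cG|\prec n^{2/3-8\epsilon}.
\]
If $r\ge1$, then $\lambda_r(W)\ge\sE_\nu+n^{-2/3+\epsilon}$ with overwhelming probability.
\end{lemma}

\subsection{Nevanlinna functions and the line ensemble}

A Nevanlinna function is an analytic map $Y$ from $\C_+$ to its closure, extended by $Y(\bar\omega)=\overline{Y(\omega)}$. It has the form
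\[
Y(\omega)=c_1+c_2\omega+\int\Big(\frac1{x-\omega}-\frac x{1+x^2}\Big)\mathfrak m(\mathrm dx),\qquad c_1\in\R,\quad c_2\ge0 .
\]
It is \emph{particle-generated} if $\mathfrak m$ is a locally finite sum of unit masses, which we call its poles. Locally uniform convergence implies vague convergence of the measures, and so preserves this property. The representation and the Schwarz--Pick lemma give, for $\omega\in\C_+$, $m\ge1$ and $\eta\ge1$,
\begin{equation}\label{eq_nev}
|Y^{(m)}(\omega)|\le\frac{m!\,\Im Y(\omega)}{(\Im\omega)^m},\qquad
|Y(\omega)|\le\frac{1+|\omega|^2}{\Im\omega}|Y(\ii)|,\qquad
|Y(\ii)|\le\eta|Y(\ii\eta)| .
\end{equation}
Write $Y[\omega_1,\omega_2]=(Y(\omega_1)-Y(\omega_2))/(\omega_1-\omega_2)$, with $Y[\omega,\omega]=Y'(\omega)$. By a \emph{solution} we mean a continuous process of particle-generated Nevanlinna functions such that
\begin{equation}\label{eq_HZ}
\mathrm dY_t=\mathrm dM_t+\Big(\frac12Y_t''+Y_tY_t'-\frac12\Big)\mathrm dt,\qquad
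\mathrm d\langle M(\omega_1),M(\omega_2)\rangle_t=2\partial_{\omega_1}\partial_{\omega_2}Y_t[\omega_1,\omega_2]\dd t,
\end{equation}
where the $M(\omega)$, $\omega\in\C\setminus\R$, are continuous martingales.

\begin{theorem}[{\citealp[Theorem 1.15 and Section 7]{HZ}, with $\beta=1$}]\label{thm_HZ}
Call a solution on $\R$ Airy-like if there are a constant $\mathfrak d>0$, times $\mathfrak t_j\to-\infty$ and tight random constants $C_j$ such that the poles of $Y_{\mathfrak t_j}$ are at most $C_j$ and
\[
|Y_{\mathfrak t_j}(\omega)-\sqrt\omega|\le C_j\frac{(\Im\sqrt\omega)^{1-\mathfrak d}}{\Im\omega}
\qquad\text{whenever }\Im\omega\ge C_j\sqrt{(\Re\omega\vee0)+1}.
\]
An Airy-like solution $Y^*$ exists, and the poles of every Airy-like solution have the law of $\cA$.
\end{theorem}

After a shift of time we may assume that $\mathfrak t_1=0$ for $Y^*$. We need the following conditional version of uniqueness.

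\begin{lemma}\label{lem_unique}
Let $(Y_t)_{t\ge0}$ be a solution relative to a filtration $(\cF_t)$, with ordered poles $\theta(t)$. Suppose that $\theta(0)$ has the law of $\cA(0)$, and that $Y_0(\ii2^m)-\sqrt{\ii2^m}\to0$ almost surely as $m\to\infty$. Then $(\theta(t))_{t\ge0}$ has the law of $(\cA(t))_{t\ge0}$, and the conditional law of $\theta(t)$ given $\cF_0$ is $P_t(\theta(0),\cdot)$.
\end{lemma}

\section{Technical proofs}

Throughout this section,
\[
S_*=S_F(\kappa),\qquad \zeta_j=\Gamma(\xi_j^2;S_*,\kappa),\qquad \bar s^2=\E\zeta_1^2 .
\]
The $\zeta_j$ are centered, by the definition of $S_F$. By \eqref{eq_trunc} and Lemma~\ref{lem_edge}, $S_*-1=O(s^2+s/\sqrt n)$. Since $\zeta_j=\xi_j^2-1+O(|S_*-1|+(\xi_j^2-1)^2)$, we have $\bar s/s\to1$ and $\E|\zeta_j|^k\le C_k's^k$.

\subsection{Proof of Theorem \ref{thm_main}(i)}

Let $\hat\nu$ be the empirical law of the multipliers. Then $d(\hat\nu)\to0$ in probability, so $\Xi^2$ is regular with probability tending to one. By Lemma~\ref{lem_edge}(a), uniformly for $y$ near $\kappa$,
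\[
S_{\hat\nu}(y)-S_F(y)=(1+o_\P(1))\,\frac1n\sum_j\Gamma(\xi_j^2;S_F(y),y).
\]
The average on the right is analytic in $y$, centered, and has variance $O(s^2/n)$. By Cauchy's formula, the average and its derivative are $O_\P(s/\sqrt n)$ uniformly near $\kappa$.

The numbers $\sE_{\hat\nu}$ and $\sE_F$ are the minima of $f_{\hat\nu}$ and $f_F$ on a common interval. Their difference therefore lies between the values of $f_{\hat\nu}-f_F$ at $x_{\hat\nu}$ and at $x_F$. Both points equal $\sfb+o_\P(1)$, so $\sE_{\hat\nu}-\sE_F=\sE n^{-1}\sum_j\zeta_j+o_\P(s/\sqrt n)$. With \eqref{eq_interlace} and Proposition~\ref{prop_tight}(b), this gives
\begin{equation}\label{eq_split}
\lambda_{r+i}-\EMB=\frac{\sE}{n}\sum_{j=1}^n\zeta_j+o_\P\Big(\frac s{\sqrt n}\Big)+O_\P(n^{-2/3}).
\end{equation}
If $t_n\to\infty$, the last term is $o_\P(s/\sqrt n)$. By Markov's inequality, the errors are also negligible conditionally on $X$, in probability. The sum is independent of $X$ and satisfies Lyapunov's condition. This proves (i). \qed

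\subsection{Inserting the multipliers one at a time}\label{sec_dyn}

From now on $t_n$ is bounded, so $s\le Cn^{-1/6}$. For $k>n$, let $\zeta_k=\pm\bar s$ be independent symmetric variables. These extra variables serve only to define the limiting process for all positive times. Step $k$ acts on the column $j(k)\equiv k\pmod n$. Define
\[
\beta_j(k)=\sum_{l\le k:\ j(l)=j}\zeta_l,\qquad
w_j(k)=1+\frac{\beta_j(k)}{1-\kappa\beta_j(k)},\qquad W_k=\diag(w_j(k)),
\]
and freeze the process after $n\lfloor\log n\rfloor$ steps. Then $\Gamma(w_j(k);1,\kappa)=\beta_j(k)$, $W_0=I$ and $W_n=\Xi^2/S_*$. For large $n$, all weights lie in $[\tau/2,w_+]$.

All estimates below are for $k\le Ln$, with $L$ a fixed integer. We have $\beta_j\prec s$ and $n^{-1}\sum_j\beta_j\prec s/\sqrt n$. By Lemma~\ref{lem_edge}, the empirical law $\nu_k$ of $W_k$ satisfies $d(\nu_k)\prec n^{-1/3}$ and, with overwhelming probability,
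\[
|\sE_{\nu_k}-\sE|\le C\Big|\frac1n\sum_j\beta_j\Big|+C\Big(\frac1n\sum_j\beta_j^2\Big)^2 .
\]
The right side is both $O_\prec(n^{-2/3})$ and $O_\P(n^{-2/3})$. Since $W_k$ is independent of $X$, the results of Section~\ref{sec_res} apply to it at the points
\[
z=\sE+\frac{\omega}{\gamma n^{2/3}},\qquad\omega\in\cD .
\]
Put
\[
\theta_i(k)=\gamma n^{2/3}(\lambda_i(W_k)-\sE),\qquad
Y_k(\omega)=\sum_{i=1}^n\frac1{\theta_i(k)-\omega}-\frac{n^{1/3}\sfb}{\gamma},
\]
and define $Y_k^0$ in the same way from $\lambda_i^0(W_k)$. Note that $Y_0^0$ is the function $Y_W$ of Proposition~\ref{prop_tight} with $W=I$. By \eqref{eq_interlace}, Proposition~\ref{prop_tight}(b) and Lemma~\ref{lem_spike}, for $k\in\{0,n\}$ and fixed $i\ge1$,
\begin{equation}\label{eq_label}
\theta_{r+i}(k)=O_\P(1),\qquad \theta_r(k)\to+\infty\ \text{ in probability if }r\ge1 .
\end{equation}
Since $\lambda_i=S_*\lambda_i(W_n)$, Lemma~\ref{lem_edge}(c) with $\nu=F$ gives
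\begin{equation}\label{eq_frame}
\gamma n^{2/3}(\lambda_{i}-\EMB)=S_*\theta_{i}(n)+\frac{t_n^2}4(1+o(1)).
\end{equation}

Consider step $k$, in which the weight of column $j=j(k)$ changes from $w$ to $\hat w$. Let $U=1+\kappa(w-1)$ and $\hat U=1+\kappa(\hat w-1)$. Then $\hat w-w=\zeta_kU\hat U$ and $U/\hat U=1-\kappa\zeta_kU$. With $\widetilde H$ evaluated at $W_{k-1}$, the matrix determinant lemma gives
\begin{equation}\label{eq_det}
\prod_i\frac{\theta_i(k)-\omega}{\theta_i(k-1)-\omega}
=1+(\hat w-w)\xb_j^\top\widetilde H\xb_j=\frac{\hat U}U(1+\zeta_k\rho_k),
\qquad \rho_k=U^2\xb_j^\top\widetilde H\xb_j-\kappa U .
\end{equation}
Set
\[
R_k(\omega)=\frac{n^{1/3}\rho_k}{\gamma\sE},\qquad e_k=\frac{\zeta_k}{\bar s},\qquad
h=(\gamma\sE)^2n^{-2/3}\bar s^2=\frac{t_n}n(1+o(1)).
\]
Then $\zeta_k\rho_k=\sqrt h\,e_kR_k$, and $R_k$ is determined by $X,\zeta_1,\dots,\zeta_{k-1}$. The logarithmic derivative of \eqref{eq_det} yields
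\begin{equation}\label{eq_incr}
Y_k-Y_{k-1}=-\sqrt h\,e_kR_k'+h\,e_k^2R_kR_k'-\frac{h^{3/2}e_k^3R_k^2R_k'}{1+\sqrt h\,e_kR_k}.
\end{equation}
We have $w\,\xb_j^\top\widetilde H\xb_j=1+\widetilde T_{jj}$ and $\|\widetilde T\|\le|z|/|\Im z|$. Applying this at $W_{k-1}$, and at $W_k$ for the reverse step, gives the deterministic bound
\begin{equation}\label{eq_crude}
|Y_k|+|R_k|+|1+\sqrt h\,e_kR_k|^{-1}\le n^C/|\Im\omega|,\qquad |\omega|\le n^{1/2},
\end{equation}
whatever the size of the spikes. The next proposition closes the equation \eqref{eq_incr}. Write
\[
\cC[Y](\omega_1,\omega_2)=Y(\omega_1)Y(\omega_2)+2Y[\omega_1,\omega_2].
\]

\begin{proposition}\label{prop_close}
Uniformly on $\cD$, we have $|R_k|+|Y_k|\prec n^\epsilon$ and
\begin{align*}
\E\max_{m\le Ln}\Big|\frac1n\sum_{k\le m}\big(R_k(\omega)-Y_{k-1}(\omega)\big)\Big|&\le n^{-6\epsilon},\\
\E\max_{m\le Ln}\Big|\frac1n\sum_{k\le m}\big(R_k(\omega_1)R_k(\omega_2)-\cC[Y_{k-1}](\omega_1,\omega_2)\big)\Big|&\le n^{-6\epsilon}.
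\end{align*}
\end{proposition}

Define $M_m=-\sqrt h\sum_{k\le m}e_kR_k'$ and $N_m=\sqrt h\sum_{k\le m}e_k$. These are martingales for the filtration $\sigma(X,\zeta_1,\dots,\zeta_m)$, and we denote their predictable brackets by $\langle\cdot,\cdot\rangle$. We claim that $\langle N,N\rangle_m=mh$ and
\begin{equation}\label{eq_decomp}
\begin{aligned}
Y_m&=Y_0+M_m+h\sum_{k<m}(Y_kY_k'+Y_k'')+\err,\\
\langle M(\omega_1),M(\omega_2)\rangle_m&=h\sum_{k<m}\partial_{\omega_1}\partial_{\omega_2}\cC[Y_k]+\err,\qquad
\langle M,N\rangle_m=-h\sum_{k<m}Y_k'+\err,
\end{aligned}
\end{equation}
where each error satisfies $\E\max_{m\le Ln}|\err|\le t_nn^{-\epsilon}$ uniformly on $\cD$. The bracket formulas follow by differentiating Proposition~\ref{prop_close}. For the first line, sum \eqref{eq_incr}. The cubic terms contribute $O_\prec(nh^{3/2}n^{4\epsilon})$ in $L^1$. By Doob's inequality, replacing $e_k^2$ with $1$ costs $O_\prec(h\sqrt n\,n^{3\epsilon})$ in $L^2$. Finally, apply Proposition~\ref{prop_close} to $R_kR_k'=\frac12(R_k^2)'$, and use $\frac12\frac{\mathrm d}{\mathrm d\omega}\cC[Y](\omega,\omega)=YY'+Y''$.

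\begin{lemma}\label{lem_bound}
For all large fixed $\eta$, $\ \limsup_n\P\big(\max_{k\le Ln}|Y_k(\ii)|>3\eta^{3/2}\big)\le C\eta^{-2}$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop_tight}(a) and Lemma~\ref{lem_spike}, $\P(|Y_0(\ii\eta)|>2\sqrt\eta)\le C\eta^{-3}+o(1)$. Let $k_*$ be the first $k$ with $|Y_k(\ii\eta)|>3\sqrt\eta$. For $k<k_*$, \eqref{eq_nev} bounds $|Y_kY_k'+Y_k''|$ at $\ii\eta$ by $C$. Also, at $(\omega_1,\omega_2)=(\ii\eta,-\ii\eta)$,
\[
\partial_{\omega_1}\partial_{\omega_2}\cC[Y_k]=|Y_k'(\ii\eta)|^2+2\sum_i|\theta_i(k)-\ii\eta|^{-4}\le C/\eta .
\]
Thus $\E|M_{k_*\wedge Ln}(\ii\eta)|^2\le C/\eta+o(1)$. If $k_*\le Ln$, $|Y_0(\ii\eta)|\le2\sqrt\eta$, and the error in \eqref{eq_decomp} is at most $1$, then $|M_{k_*}(\ii\eta)|\ge\sqrt\eta-C$. Chebyshev's inequality and the last bound in \eqref{eq_nev} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}(ii)}

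\emph{Step 1: the limiting equation.} Index the processes by the time $u=kh$. Each bounded time interval then contains $O(n)$ steps. By Lemma~\ref{lem_bound} and \eqref{eq_nev}, the functions $Y_k$ and their derivatives are bounded in probability, uniformly on bounded time intervals and on compact subsets of $\C_+$. Hence the sums in \eqref{eq_decomp} are tight with Lipschitz limits. The largest increments of $M(\omega)$ and $N$ are $O_\prec(n^{-1/2+2\epsilon})$. By \citet[Theorem VI.4.13]{JS}, these martingales are tight with continuous limits. The bounds on the derivatives give equicontinuity in $\omega$, so $(Y,N)$ is tight for locally uniform convergence in $(u,\omega)$. The random measures $\cL_n$ are tight by \eqref{eq_split}.

Take a subsequence along which $(\cL_n,Y,N)$ and the variables in \eqref{eq_label} converge jointly in law. Denote the limit by $(\cL,Y,N)$, and put $\cF_u=\sigma(\cL,\,Y_v,N_v:v\le u)$. Stop the discrete processes when $|Y(\ii)|$ exceeds a large level or an error in \eqref{eq_decomp} exceeds $1$. By Burkholder's inequality, the stopped martingales are bounded in $L^4$. Since $\cL_n$ is a function of $X$, the martingale identities pass to the limit relative to $(\cF_u)$. Thus $N$ is an $(\cF_u)$-Brownian motion, and there are continuous local martingales $M(\omega)$ with
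\begin{equation}\label{eq_limit}
\begin{gathered}
\mathrm dY=\mathrm dM+(YY'+Y'')\dd u,\\
\mathrm d\langle M(\omega_1),M(\omega_2)\rangle=\partial_{\omega_1}\partial_{\omega_2}\cC[Y]\dd u,\qquad
\mathrm d\langle M,N\rangle=-Y'\dd u .
\end{gathered}
\end{equation}
Each $Y_u$ is particle-generated. Lemma~\ref{lem_bound} gives a tail of order $x^{-4/3}$ for $\sup_{v\le u}|Y_v(\ii)|$, so
\begin{equation}\label{eq_moment}
\E\sup_{v\le u}|Y_v(\ii)|^{5/4}<\infty\qquad\text{for every }u .
\end{equation}
By Lemma~\ref{lem_spike}, $Y_0$ is also the limit of the non-spiked functions $Y_0^0$. Theorem~\ref{thm_TW} shows that its poles have the law of $\cA(0)$. Proposition~\ref{prop_tight}(a) and Fatou's lemma give $\|Y_0(\ii\eta)-\sqrt{\ii\eta}\|_2\le C/\eta$. By the Borel--Cantelli lemma, $Y_0$ satisfies the hypotheses of Lemma~\ref{lem_unique}.

\medskip\noindent
\emph{Step 2: a change of frame.} Define
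\[
\widehat Y_u(\omega)=Y_u(\omega+N_u-u^2/4)-u/2 .
\]
Its poles $\widehat\theta(u)$ are those of $Y_u$ translated by $-N_u+u^2/4$. We apply the It\^o--Wentzell formula, which here follows from Cauchy's formula and It\^o's product rule after localization. Since $\mathrm d\langle M',N\rangle=-Y''\dd u$, the drift of $\widehat Y$ is
\[
(YY'+Y'')+\frac12Y''-Y''-\frac u2Y'-\frac12=\frac12\widehat Y''+\widehat Y\widehat Y'-\frac12 ,
\]
where $Y$ is evaluated at the translated point. Its local martingale part is $\mathrm d\widehat M=\mathrm dM+Y'\dd N$. By \eqref{eq_limit}, the terms $Y'(\omega_1)Y'(\omega_2)$ cancel in the bracket, and
\[
\mathrm d\langle\widehat M(\omega_1),\widehat M(\omega_2)\rangle=2\partial_{\omega_1}\partial_{\omega_2}\widehat Y[\omega_1,\omega_2]\dd u,\qquad
\langle\widehat M,N\rangle=0 .
\]

\medskip\noindent
\emph{Step 3: independence of the translation.} For $\vartheta\in\R$, let $\P^\vartheta$ have density $\exp(\vartheta N_t-\vartheta^2t/2)$ with respect to $\P$. The two measures agree on $\cF_0$. Since $\langle\widehat M,N\rangle=0$, Girsanov's theorem shows that $\widehat M$ is a $\P^\vartheta$-local martingale with the same brackets. By \eqref{eq_nev},
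\[
\langle\widehat M(\omega),\widehat M(\bar\omega)\rangle_u\le C_{\omega,u}\sup_{v\le u}\,(1+N_v^2)|Y_v(\ii)| .
\]
The right side is $\P^\vartheta$-integrable by \eqref{eq_moment} and H\"older's inequality. So $\widehat M$ is a true martingale, and $\widehat Y$ is a solution of \eqref{eq_HZ} under every $\P^\vartheta$. For bounded measurable $\varphi$, Lemma~\ref{lem_unique} gives
\[
\E\big[e^{\vartheta N_t-\vartheta^2t/2}\varphi(\widehat\theta(t))\,\big|\,\cF_0\big]=\int\varphi(y)\,P_t(\widehat\theta(0),\mathrm dy),\qquad\vartheta\in\R .
\]
Hence, given $\cF_0$, the variables $N_t\sim\mathcal N(0,t)$ and $\widehat\theta(t)\sim P_t(\widehat\theta(0),\cdot)$ are independent.

\medskip\noindent
\emph{Step 4: the eigenvalues.} Step $n$ corresponds to the time $nh\to t$. The counting measures of the $\theta_i(0)$ and of the $\theta_i(n)$ converge vaguely to those of the poles of $Y_0$ and $Y_t$. By \eqref{eq_label}, exactly $r$ points escape to $+\infty$. So, jointly with the convergence in Step 1,
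\[
\theta_{r+i}(0)\to\widehat\theta_i(0),\qquad
\theta_{r+i}(n)\to\widehat\theta_i(t)+N_t-t^2/4 .
\]
By \eqref{eq_frame}, the vector $\mathbf V_n=\gamma n^{2/3}(\lambda_{r+i}-\EMB)_{i\le K}$ converges to $\mathbf V=(\widehat\theta_i(t)+N_t)_{i\le K}$. For bounded continuous $G$ and $\varphi$, the identity
\[
\E\big[G(\cL_n,Y_0)\varphi(\mathbf V_n)\big]=\E\Big[G(\cL_n,Y_0)\int\varphi\dd\cL_n\Big]
\]
passes to the limit. Thus $\cL$ is the conditional law of $\mathbf V$ given $\cF_0$. By Step 3, $\cL=\mathcal K_t(\widehat\theta(0),\cdot)$. The limit does not depend on the subsequence, and (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm_main}(iii)}

Here we use only the steps $k\le n$. For real $\varphi\in C_c^\infty(\R)$, write $[\varphi]_k=\sum_i\varphi(\theta_i(k))$. Choose a compactly supported almost analytic extension $\varphi^\C$, so that $|\bar\partial\varphi^\C(\omega)|\le C_m|\Im\omega|^m$ for every $m$. The Helffer--Sj\"ostrand formula reads
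\[
[\varphi]_k=\frac1\pi\int_\C\bar\partial\varphi^\C(\omega)\,Y_k(\omega)\dd^2\omega .
\]
Let $M^\varphi$ be the real martingale obtained by applying the same integral to $M$.

We integrate \eqref{eq_decomp} in this way, once for each spectral variable. Where all spectral variables lie in $\cD$, the errors contribute $O(t_nn^{-\epsilon})$ in $L^1$. Elsewhere, each error is a sum of at most $n$ terms carrying a factor $h$. By \eqref{eq_crude} and Cauchy's formula, its $L^1$ norm is at most $t_n$ times fixed powers of $n$ and of the $|\Im\omega|^{-1}$. Since one of the variables has $|\Im\omega|<n^{-\epsilon}$, the decay of $\bar\partial\varphi^\C$ makes this contribution $o(t_n)$. By Lemma~\ref{lem_bound} and \eqref{eq_nev}, the integral of $Y_kY_k'+Y_k''$ and every $[\varphi]_k$ are $O_\P(1)$, uniformly in $k\le n$. We obtain
\begin{gather}
\max_{k\le n}\big|[\varphi]_k-[\varphi]_0-M_k^\varphi\big|=O_\P(t_n),\label{eq_lin}\\
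\langle M^{\varphi_1},M^{\varphi_2}\rangle_n=h\sum_{k<n}\big([\varphi_1']_k[\varphi_2']_k+2[\varphi_1'\varphi_2']_k\big)+o_\P(t_n).\notag
\end{gather}
In particular the brackets are $O_\P(t_n)$. By Lenglart's inequality, $\max_{k\le n}|[\varphi]_k-[\varphi]_0|\to0$ in probability for every $\varphi$. This has two consequences. First,
\begin{equation}\label{eq_br}
t_n^{-1}\langle M^{\varphi_1},M^{\varphi_2}\rangle_n=[\varphi_1']_0[\varphi_2']_0+2[\varphi_1'\varphi_2']_0+o_\P(1).
\end{equation}
Second, in any joint subsequential limit, the counting measures at steps $0$ and $n$ coincide. By \eqref{eq_label}, it follows that $\theta_{r+i}(n)-\theta_{r+i}(0)\to0$ in probability for fixed $i$. The same splitting of the integral, with $R_k'\prec n^{2\epsilon}$ on $\cD$, gives Lyapunov's condition
\begin{equation}\label{eq_lyap}
t_n^{-2}\sum_{k\le n}\E|M^\varphi_k-M^\varphi_{k-1}|^4\le n^{-1+9\epsilon}.
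\end{equation}

By Theorem~\ref{thm_TW}, Lemma~\ref{lem_spike} and \eqref{eq_label}, the points $\theta_{r+i}(0)$ converge jointly in law to the distinct points $\cA_i(0)$. Given $\varsigma>0$, we can therefore choose $\ell>0$ so that the following $X$-measurable event $\Omega$ has probability at least $1-\varsigma$ for large $n$. The points $\theta_{r+1}(0),\dots,\theta_{r+K+1}(0)$ lie in $[-1/\ell,1/\ell]$, their gaps exceed $10\ell$, and $\theta_r(0)>\theta_{r+1}(0)+10\ell$ if $r\ge1$.

Fix a smooth $\varphi$ supported in $[-3\ell,3\ell]$ with $\varphi(x)=x$ on $[-2\ell,2\ell]$. For $i\le K$, let $\varphi_i$ be its translate centered at the point of $\ell\mathbb Z$ nearest to $\theta_{r+i}(0)$. On $\Omega$, the $\varphi_i$ belong to a fixed finite family, so \eqref{eq_lin}--\eqref{eq_lyap} apply to them. They depend only on $X$, so the $M^{\varphi_i}$ are still martingales. On $\Omega$, outside an event of vanishing probability,
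\[
\theta_{r+i}(n)-\theta_{r+i}(0)=[\varphi_i]_n-[\varphi_i]_0=M_n^{\varphi_i}+O_\P(t_n).
\]
For the pair $\varphi_i,\varphi_l$, the right side of \eqref{eq_br} is $1+2\cdot\mathbf 1_{\{i=l\}}+o_\P(1)$ on $\Omega$. Apply the martingale central limit theorem conditionally on $X$, and then let $\varsigma\to0$. The conditional law of $t_n^{-1/2}(\theta_{r+i}(n)-\theta_{r+i}(0))_{i\le K}$ converges in probability to the law of $(Z+\sqrt2Z_i)_{i\le K}$.

Finally, $\sqrt{t_n}=\gamma n^{2/3}\sE s/\sqrt n$ and $S_*-1=o(s)=o(\sqrt{t_n})$. By \eqref{eq_label} and \eqref{eq_frame},
\[
\frac{\sqrt n}{\sE s}(\lambda_{r+i}-\mu_{r+i}+\De)=\frac{\theta_{r+i}(n)-\theta_{r+i}(0)}{\sqrt{t_n}}+o_\P(1),
\]
which proves (iii). \qed

\subsection{Proof of Corollary \ref{cor_iff}}

Recall that $t_n\asymp n^{1/3}s^2$. Sufficiency in (a) is Theorem~\ref{thm_main}(i). For sufficiency in (b), use (i) along $\{n:t_n>1\}$ and (iii) along $\{n:t_n\le1\}$.

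For necessity in (b), suppose that \eqref{eq_normal} holds and that $t_n\to t\in(0,\infty)$ along a subsequence. The Gaussian laws, including the point masses, form a weakly closed set. By Theorem~\ref{thm_main}(ii) with $K=1$, the law $\mathcal K_t(\cA(0),\cdot)$ is almost surely Gaussian. By Cram\'er's decomposition theorem, the conditional law of $\cA_1(t)$ given $\cA(0)$ is almost surely Gaussian or a point mass. The Tracy--Widom law has left tail $\exp(-(1+o(1))|x|^3/24)$ \citep{RRV}. Hence $\exp((\cA_1(t))_-^{5/2})$ has a finite conditional expectation almost surely, which excludes a nondegenerate Gaussian. Thus $\cA_1(t)$ is a function of $\cA(0)$.

Apply Lemma~\ref{lem_unique} to $Y^*$, with $\cF_0$ its past. Together with stationarity and reversibility, this shows that $(P_u)$ is a semigroup of self-adjoint contractions on $L^2$ of the law of $\cA(0)$. For $\varphi(x)=x_1$, we have just shown that $\|P_t\varphi\|_2=\|\varphi\|_2$. The same equality then holds for all $u\le t$, and
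\[
\E\,\cA_1(u)\cA_1(0)=\|P_{u/2}\varphi\|_2^2=\|\varphi\|_2^2 .
\]
So $\cA_1(u)=\cA_1(0)$ almost surely for every $u\le t$. Now take two-point multipliers with $t_n=u$. By Theorem~\ref{thm_main}(ii), the variable $\sqrt n(\lambda_{r+1}-\mu_{r+1}+\De)/(\sE s)$ converges in law to $\mathcal N(0,1)$ for every $u\in(0,t]$. The same is then true if $u=u_n\to0$ slowly enough. This contradicts the limit $\mathcal N(0,3)$ in Theorem~\ref{thm_main}(iii).

For necessity in (a), it remains to exclude a subsequence with $t_n\to0$. Along it, $\gamma n^{2/3}(\lambda_{r+1}-\EMB)$ converges unconditionally to the Tracy--Widom law, by the proof of (iii). On the other hand, \eqref{eq_normal} gives an unconditional Gaussian limit under a deterministic affine normalization. This contradicts the convergence of types theorem. \qed

\subsection{Proof of Corollary \ref{cor_cover}}

The interval covers $\sE$ exactly when $|\mu_{r_0}-\sE+\lambda_{r_0,\rB+1}-\bar\lambda|\le c_\alpha\mathfrak s$. The replicates are conditionally i.i.d., and this event is unchanged by a common shift of them.

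If $t_n\to\infty$, then $\mu_{r_0}-\sE$ and $\mu_{r+1}-\sE$ are $O_\P(n^{-2/3})=o_\P(s/\sqrt n)$. By Theorem~\ref{thm_main}(i), the conditional law of $(\lambda_{r_0,\rB+1}-\bar\lambda)/\mathfrak s$ converges to that of $\sqrt{(\rB+1)/(\rB-1)}$ times a Student variable with $\rB-1$ degrees of freedom. This gives $\pi_n\to1-\alpha$ and $\P(\mu_{r+1}\le\widehat\sE^+\mid X)\to1-\alpha/2$. If $t_n=n^{o(1)}$, then $\widehat\sE^+-\sE=o_\P(n^{-2/3+\epsilon})$. For $r\ge1$, Lemma~\ref{lem_spike} with $W=I$ then shows that $\mu_r>\widehat\sE^+$ with probability tending to one. This proves (i).

Part (ii) follows from Theorem~\ref{thm_main}(ii) and the continuous mapping theorem. The boundary of the limiting event is null because $V_{\rB+1}$ has a conditional density. In (iii), both endpoints are $\mu_{r_0}+o_\P(n^{-2/3})$, while $\gamma n^{2/3}(\mu_{r_0}-\sE)$ converges in law to $\cA_i(0)$, which is nonzero almost surely. \qed

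\section{Proofs of the auxiliary results}\label{sec_aux}

\subsection{Proof of Lemma \ref{lem_edge}}

For $S=1$, $y\in[\kappa,0]$ and $w\in[0,w_+]$, the denominator of $\Gamma$ is at least $\tau/2$. It therefore stays away from zero for $S$ and $y$ in fixed complex neighborhoods. We have
\[
\partial_S\Gamma=-\frac{w}{(S+y(w-S))^2},\qquad\partial_y\Gamma=-\Gamma^2 .
\]
Taylor expansion at $w=1$ gives $\int\Gamma\dd\nu=\Gamma(1;S,y)+O(d)$, and also the stated bound on the derivative in $S$. The function $\Gamma(1;\cdot,y)$ has a simple zero at $1$, so Rouch\'e's theorem and the implicit function theorem give $S_\nu$. For $u=y/((1-y)S)$ we have $wu/(1+wu)=y(1+(1-y)\Gamma)$, which proves \eqref{eq_chi}.

By Cauchy's estimates, $f_\nu-f$ and its derivatives are $O(d)$ near $\sfb$. This gives $f_\nu''\asymp1$ and $x_\nu=\sfb+O(d)$. On the rest of $(\sfb,0)$ we have $(\log f)'\ge c$, whereas $(\log S_\nu\circ\psi)'=O(d)$. Hence $f_\nu'>0$ on $(x_\nu,0)$, and $f_\nu$ maps this interval onto $(f_\nu(x_\nu),\infty)$.

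The system \eqref{eq_system} says that $\psi(m_2)=-zm_1m_2=\chi_\nu(m_1)$. For large real $z$, \eqref{eq_chi} and the monotonicity of $\chi_\nu$ give
\[
m_1=\frac{\psi(m_2)}{(1-\psi(m_2))S_\nu(\psi(m_2))},\qquad\text{and hence}\qquad z=f_\nu(m_2).
\]
So $m_2$ agrees near infinity with the inverse of $f_\nu$. This inverse is analytic on $(f_\nu(x_\nu),\infty)$ and has a square-root singularity at the left endpoint. The Stieltjes transform of a positive measure is analytic to the right of its support and cannot be continued analytically through the right endpoint. Therefore $\sE_\nu=f_\nu(x_\nu)$. The claims on $m_1$ and $m_2$ follow by analytic continuation. Since $1+w_+\kappa/a=\tau/(2a)$, this proves (b).

For (c), implicit differentiation gives $S_\nu'(\kappa)=-(1+O(d))\int\Gamma^2\dd\nu$. Since $f'(\sfb)=0$ and $\psi'(\sfb)=\sE$, we have $f_\nu(\sfb)=\sE\, S_\nu(\kappa)$ and $f_\nu'(\sfb)=\sE^2S_\nu'(\kappa)$. Between $\sfb$ and $x_\nu$ we have $f_\nu''=2\gamma^{-3}+O(d)$. The minimum is therefore $f_\nu(\sfb)-(\frac14+O(d))\gamma^3f_\nu'(\sfb)^2$. \qed

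\subsection{Proof of Proposition \ref{prop_tight}}

Write $Y=Y_W$. Up to a real constant, $Y(\omega)=\sum_i\varpi_i/(\theta_i-\omega)$, where $\theta_i=\gamma_\nu n^{2/3}(\lambda_i^0(W)-\sE_\nu)$ and $\varpi_i\in[\tau/2,w_+]$. We first prove that
\begin{equation}\label{eq_loop}
\|Y(\omega)^2-\omega\|_2\le C\,\frac{\|\Im Y(\omega)\|_2}{\Im\omega}+Cn^{-1/12},\qquad\omega\in\cD\cap\C_+ .
\end{equation}
Put $u=n^{-1}\tr H$, $g=n^{-1}\tr W\cG=(nz)^{-1}\sum_jw_jT_{jj}$ and $\Lambda=\|H\|_F/n$. By \eqref{eq_apriori} and \eqref{eq_system}, $u-u_\nu\prec\Psi$ and $g-x_\nu\prec\Psi$. Call a variable \emph{small} if, with overwhelming probability, its modulus is bounded by a variable of $L^2$ norm at most $C(\|\Lambda^2\|_2+n^{-3/4})$.

\medskip\noindent
\emph{Step 1: averages.} For a deterministic matrix $A$ of bounded norm, let
\[
Z_j^A=(1-\E_j)\,\xb_j^\top AH^{(j)}\xb_j,\qquad D_j=n^{-1}\|H^{(j)}\xb_j\|^2 .
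\]
By \eqref{eq_apriori}, $n^{-2}\|H^{(\cI)}\|_F^2=\Lambda^2+O_\prec(\Psi^3)$. So \eqref{eq_quad} shows that $D_j$ and $|Z_j^A|^2$ are small, as are their averages over $j$. For bounded deterministic $c_j$, the average $n^{-1}\sum_jc_jZ_j^A$ is small too. To see this, use \eqref{eq_FA}, with $F_j^{(l)}$ obtained by replacing $H^{(j)}$ with $H^{(jl)}$. After division by $n^2$, the first sum is $O_\prec(\Psi^2/n)$. Up to an error $O(n^{-D})$, each term of the second sum is at most
\[
Cn^{-2}\E\|H^{(j)}-H^{(jl)}\|_F^2\le Cn^{-2}\E\|H^{(jl)}\xb_l\|^4\le Cn^{-4}\E\|H^{(jl)}\|_F^4 .
\]
The average remains small if $c_j=c_j(u)$, where the functions $c_j$ are analytic and uniformly bounded near $u_\nu$. Indeed, a first-order expansion at $u_\nu$ leaves a remainder $O_\prec(\Psi^3)$.

\medskip\noindent
\emph{Step 2: two equations.} With overwhelming probability, $n^{-1}|\tr A(H-H^{(j)})|\le CD_j$, and so $q_j-u=Z_j^I+O(D_j)$. Expanding $T_{jj}=-(1+w_jq_j)^{-1}$ to first order in $q_j-u$ and using Step~1, we find that
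\begin{equation}\label{eq_first}
zug+\chi_\nu(u)\quad\text{is small.}
\end{equation}
Next, $I+zH\Sigma_0^{-1}=HXWX^\top=-\sum_jw_jT_{jj}H^{(j)}\xb_j\xb_j^\top$. Hence, for every matrix $A$,
\[
\mathcal Z(A):=\frac1n\tr\big[(I+zH(\Sigma_0^{-1}+g))A\big]
=-\frac1n\sum_jw_jT_{jj}\Big(\xb_j^\top AH^{(j)}\xb_j-\frac1n\tr AH\Big).
\]
For bounded deterministic $A$, the last bracket is $Z_j^A+O(D_j)$. Also $T_{jj}=-(1+w_ju)^{-1}+O(|Z_j^I|+D_j)$. By Step~1, $\mathcal Z(A)$ is small.

Now take the random matrix $A=(\Sigma_0^{-1}+g)^{-1}$ and expand it to second order in $g-x_\nu$. The three coefficients are bounded and deterministic, and the remainder has norm $O_\prec(\Psi^3)$. For every matrix $A_1$, we have $|\mathcal Z(A_1)|\le C\|A_1\|(1+n^{-1/2}\|H\|_F)$ when $g$ is bounded. The remainder thus contributes $O_\prec(\sqrt n\,\Psi^4)=O_\prec(n^{-4/5})$. Since $g\mathcal Z(A)=\psi(g)+zug$, we conclude that
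\begin{equation}\label{eq_second}
zug+\psi(g)\quad\text{is small.}
\end{equation}
We have $\chi_\nu'(u_\nu)\asymp1$, and the local inverse of $\chi_\nu$ is given by \eqref{eq_chi}. So \eqref{eq_first} and \eqref{eq_second} show that $u-\chi_\nu^{-1}(\psi(g))$ is small. Substituting in \eqref{eq_second}, we see that $z-f_\nu(g)$ is small. By Taylor's formula,
\[
\gamma_\nu n^{2/3}(z-f_\nu(g))=\omega-Y^2+O_\prec(n^{2/3}\Psi^3).
\]
Finally, $\Lambda^2\le Cn^{-2}(\|\cG\|_F^2+n)\le Cn^{-2/3}\Im Y/\Im\omega+C/n$. This proves \eqref{eq_loop}.

\medskip\noindent
\emph{Step 3: proof of (a).} Let $\mathcal J=\|Y(\ii\eta)^2-\ii\eta\|_2$. Since $\|Y(\ii\eta)\|_2^2\le\mathcal J+\eta$, \eqref{eq_loop} gives $\mathcal J\le C\sqrt{\mathcal J+\eta}/\eta+o(1)$. Hence $\mathcal J\le C\eta^{-1/2}+o(1)$. Because $\Im Y\ge0$, we have $|Y(\ii\eta)+\sqrt{\ii\eta}|\ge\sqrt{\eta/2}$, and (a) follows.

\medskip\noindent
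\emph{Step 4: proof of (b).} Let $1\le x\le n^\epsilon$ and $\omega=x+\ii\eta$, where $\eta=C_1x^{-1/2}$ and $C_1$ is a large constant. One of the numbers $|Y\pm\sqrt\omega|$ is at least $\sqrt x$, so the other is at most $|Y^2-\omega|/\sqrt x$. In either case
\[
\Im Y\le\Im\sqrt\omega+|Y^2-\omega|/\sqrt x .
\]
Insert \eqref{eq_loop} and absorb the term $(C/C_1)\|\Im Y\|_2$ into the left side. This gives $\|\Im Y\|_2\le C/x$. A point $\theta_i$ within distance $\eta$ of $x$ forces $\Im Y\ge c/\eta$, which has probability at most $Cx^{-3}$. Covering each interval $[m,m+1]$ by $C\sqrt m$ such windows, we get
\[
\P(\text{some }\theta_i\in[x_0,n^\epsilon])\le Cx_0^{-3/2},\qquad x_0\ge1 .
\]
By Theorem~\ref{thm_local}, $\theta_1\le n^\epsilon$ with overwhelming probability. So $\theta_1$ is tight from above.

For the lower bound, fix a large $\eta$. By (a), with probability at least $1-C\eta^{-3}-o(1)$, we have $\Im Y(\ii\eta)\le\sqrt\eta$ and
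\[
\frac{\sqrt\eta}{10}\le\Im Y(\ii\eta)-\frac12\Im Y(2\ii\eta)
=\sum_i\frac{3\varpi_i\eta^3}{(\theta_i^2+\eta^2)(\theta_i^2+4\eta^2)} .
\]
The points with $|\theta_i|>10\eta$ contribute at most $0.03\Im Y(\ii\eta)$. Each remaining point contributes at most $C/\eta$. Hence at least $c\eta^{3/2}$ points lie in $[-10\eta,10\eta]$, and each fixed $\theta_i$ is tight from below. \qed

\subsection{Proof of Lemma \ref{lem_spike}}

Write $\Sigma^{-1}=\Sigma_0^{-1}-V\mathsf DV^\top$, where $V=(\mathbf v_1,\dots,\mathbf v_r)$ and $\mathsf D=\diag(\sigma_i^{-1}-\widetilde\sigma_i^{-1})$. The diagonal entries of $\mathsf D$ are of order one. By the Woodbury identity,
\[
\widetilde H=H-HV\mathsf M^{-1}V^\top H,\qquad \mathsf M(z)=(z\mathsf D)^{-1}+V^\top HV .
\]
By \eqref{eq_iso} and $d(\nu)\le\Psi$,
\[
\mathsf M=\frac1{\sE}\diag\Big(\frac1{\sigma_i^{-1}-\widetilde\sigma_i^{-1}}-\frac1{\sigma_i^{-1}+\sfb}\Big)+O_\prec(\Psi).
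\]
By Assumption~\ref{ass}(iii), the displayed diagonal entries are at most $-cn^{-1/3+\delta}$. Thus $\|\mathsf M^{-1}\|\prec n^{1/3-\delta}$. Also $\|HV\|_F^2\prec n\Psi^2$ by \eqref{eq_iso}. Therefore $\|\widetilde H-H\|_*\prec n^{2/3+2\epsilon-\delta}=n^{2/3-8\epsilon}$. The same argument applies with the superscript $(\cI)$. The bound on the traces follows from
\[
\tr\widetilde\cG-\tr\cG=\tr\Sigma^{-1}\widetilde H-\tr\Sigma_0^{-1}H=\tr\Sigma^{-1}(\widetilde H-H)-\tr\mathsf DV^\top HV .
\]

Let $x=\sE_\nu+n^{-2/3+\epsilon}$. With overwhelming probability $x>\lambda_1^0(W)$. Then $H(x)$ is negative definite, and $H(x)\le\Re H(x+\ii n^{-2/3})$ by the spectral theorem. The expansion of $\mathsf M$ at $x+\ii n^{-2/3}$ shows that $\mathsf M(x)$ is negative definite. Equivalently, all $r$ eigenvalues of $-x\mathsf D^{1/2}V^\top H(x)V\mathsf D^{1/2}$ exceed $1$. By Sylvester's law of inertia, $XWX^\top-x\Sigma^{-1}=H(x)^{-1}+xV\mathsf DV^\top$ has $r$ positive eigenvalues. Hence $\lambda_r(W)>x$. \qed

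\subsection{Proof of Lemma \ref{lem_unique}}

Two particle-generated Nevanlinna functions with the same poles differ by an affine function. The condition $Y_0(\ii2^m)-\sqrt{\ii2^m}\to0$ therefore makes $Y_0$ a measurable function of $\theta(0)$. The function $Y_0^*$ satisfies the same condition, so $Y_0$ and $Y_0^*$ have the same law.

Couple $(Y_t^*)_{t\le0}$ and $(Y_t)_{t\ge0}$ so that they agree at time $0$ and are conditionally independent given this common value. Their concatenation is a solution on $\R$ for its natural filtration. Indeed, the martingale property before time $0$ is that of $Y^*$, and conditional independence preserves it after time $0$. The concatenation is Airy-like because $Y^*$ is. By Theorem~\ref{thm_HZ}, $(\theta(t))_{t\ge0}$ has the law of $(\cA(t))_{t\ge0}$. In particular, the conditional law of $\theta(t)$ given $\theta(0)$ is $P_t(\theta(0),\cdot)$.

Now let $G$ be $\cF_0$-measurable with $|G|\le1/4$, and put $G_0=G-\E[G\mid\theta(0)]$. Under the probability measure $(1+G_0)\P$, the process $Y$ is still a solution, and $Y_0$ has the same law. By the previous paragraph, the law of $\theta(t)$ is unchanged. So $\E[G_0\varphi(\theta(t))]=0$ for every bounded measurable $\varphi$, that is,
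\[
\E[G\varphi(\theta(t))]=\E\big[G\,\E[\varphi(\theta(t))\mid\theta(0)]\big].
\]
Since $G$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Proposition \ref{prop_close}}

Fix one of the matrices $W=W_k$ and two points $\omega_1,\omega_2\in\cD$. In this proof, a dot marks evaluation at $\omega_2$, and undotted quantities are evaluated at $\omega_1$. We write $O_2(\cdot)$ for a $\prec$-bound on the $L^2$ norm. Put
\[
d_j=q_j-\frac\kappa a,\qquad \bar d=\frac1n\tr H-\frac\kappa a,\qquad v=\frac1{n^2}\tr H\dot H .
\]
Since $u_\nu=\kappa/a+O_\prec(n^{-1/3})$, \eqref{eq_apriori} gives $|d_j|+|\bar d|+|q_{jl}|\prec\Psi$. By \eqref{eq_quad} and \eqref{eq_apriori}, removing one further column changes each of $d_j$, $\bar d$ and $q_{jl}$ by $O_\prec(\Psi^2)$. It changes $H\dot H$ by $O_\prec(n^2\Psi^3)$ in nuclear norm.

For symmetric $A_1$ and $A_2$, the covariance of $\xb_j^\top A_1\xb_j$ and $\xb_j^\top A_2\xb_j$ is $2n^{-2}\tr A_1A_2$ plus a bounded multiple of $n^{-2}\sum_i(A_1)_{ii}(A_2)_{ii}$. For $H^{(j)}$ and $\dot H^{(j)}$, the latter term is $O_\prec(1/n)$. Therefore
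\begin{equation}\label{eq_cond}
\E_jd_j=\bar d+O_\prec(\Psi^2),\qquad
\E_j\,d_j\dot d_j=\bar d\,\dot{\bar d}+2v+O_\prec(\Psi^3).
\end{equation}

\medskip\noindent
\emph{Step 1: identification of $\bar d$.} We have $(1+w_j\kappa/a)^{-1}=a(1-\kappa\beta_j)$ and $w_j-1\prec s$. Hence
\[
T_{jj}=-a+a\kappa\beta_j+a^2d_j+O_\prec(s\Psi+\Psi^2).
\]
Average over $j$. The average of the $\beta_j$ is $O_\prec(n^{-2/3})$, and $n^{-1}\tr T=z(\sfb+\gamma n^{-1/3}Y_k^0)$ with $z-\sE=O(\Psi^2)$. Since $\sE\sfb=-a$, this first gives $Y_k^0\prec n^\epsilon$. By \eqref{eq_FA2} and \eqref{eq_cond}, the average of the $d_j$ is $\bar d+O_2(\Psi^2)$. Thus
\begin{equation}\label{eq_ubar}
a^2\bar d=\gamma\sE n^{-1/3}\,Y_k^0(\omega_1)+O_2(n^{-1/6}\Psi).
\end{equation}

\medskip\noindent
\emph{Step 2: identification of $v$.} For $j\ne l$, \eqref{eq_schur} with $\cI=\{j,l\}$ gives $T_{jl}=a^2q_{jl}+O_\prec(n^{-1/6}\Psi)$. The diagonal entries contribute $O_\prec(1/n)$ to $n^{-2}\tr T\dot T$. Therefore
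\[
\frac1{n^2}\tr T\dot T=\frac{a^4}{n^2}\sum_l\sum_{j\ne l}q_{jl}\dot q_{jl}+O_\prec(n^{-1/6}\Psi^2).
\]
We apply \eqref{eq_FA2} twice, with $m=2$. For fixed $l$, the first application replaces $q_{jl}\dot q_{jl}$ in the average over $j$ by
\[
\E_j\,q_{jl}\dot q_{jl}=\frac1n\xb_l^\top H^{(jl)}\dot H^{(jl)}\xb_l=\frac1n\xb_l^\top H^{(l)}\dot H^{(l)}\xb_l+O_\prec(\Psi^3).
\]
The second application replaces the last quadratic form, in the average over $l$, by its partial expectation $n^{-2}\tr H^{(l)}\dot H^{(l)}=v+O_\prec(\Psi^3)$. Both replacements cost $O_2(\Psi^3)$. By the spectral theorem, $n^{-2}\tr T\dot T=z\dot z\,\gamma^2n^{-2/3}Y_k^0[\omega_1,\omega_2]$. Hence
\begin{equation}\label{eq_v}
a^4v=(\gamma\sE)^2n^{-2/3}\,Y_k^0[\omega_1,\omega_2]+O_2(n^{-1/6}\Psi^2).
\end{equation}

\medskip\noindent
\emph{Step 3: summation over the steps.} Let $R_k^0=a^2n^{1/3}d_{j(k)}/(\gamma\sE)$, evaluated at $W_{k-1}$. Then $R_k^0\prec n^\epsilon$. By \eqref{eq_cond}--\eqref{eq_v},
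\[
\E_{j(k)}R_k^0=Y_{k-1}^0+O_2(n^{-1/6+\epsilon}),\qquad
\E_{j(k)}R_k^0\dot R_k^0=\cC[Y_{k-1}^0]+O_2(n^{-1/6+2\epsilon}).
\]
Within each block of $n$ consecutive steps, the columns $j(k)$ are distinct. Moreover, \eqref{eq_FA2} allows the weights to differ from one summand to another. So, for each $m\le Ln$,
\[
\frac1n\sum_{k\le m}(1-\E_{j(k)})R_k^0\dot R_k^0=O_2(n^{-1/3+3\epsilon}).
\]
To take the maximum over $m$, use a grid of spacing $n^{5/6}$. The maximum over its $O(n^{1/6})$ points is $O_2(n^{-1/4+3\epsilon})$. Between grid points, the sum changes by $O_\prec(n^{-1/6+2\epsilon})$. The linear sum is treated in the same way. This proves both estimates of the proposition for $R^0$ and $Y^0$, with errors $O_\prec(n^{-1/6+2\epsilon})$.

\medskip\noindent
\emph{Step 4: the spikes.} In the notation of \eqref{eq_det}, $\xb_j^\top\widetilde H\xb_j=\widetilde q_j/(1+w\widetilde q_j)$ and $U=a+\kappa w$. With $\widetilde d_j=\widetilde q_j-\kappa/a$, this gives
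\[
\rho_k=\frac{aU\widetilde d_j}{U/a+w\widetilde d_j}.
\]
By Lemma~\ref{lem_spike} and \eqref{eq_quad}, $\widetilde d_j-d_j\prec n^{-1/3-8\epsilon}$. So $\rho_k=a^2\widetilde d_j+O_\prec(\Psi^2)$, and $R_k-R_k^0\prec n^{-8\epsilon}$. Lemma~\ref{lem_spike} also gives $Y_k-Y_k^0\prec n^{-8\epsilon}$. The divided differences of $Y_k-Y_k^0$ are then $O_\prec(n^{-7\epsilon})$. If $\omega_1$ and $\omega_2$ lie in the same half-plane, this follows from Cauchy's formula; otherwise it follows from $|\omega_1-\omega_2|\ge2n^{-\epsilon}$. Replacing $R^0,Y^0$ with $R,Y$ in Step~3 therefore costs $O_\prec(n^{-7\epsilon})$, and the proposition follows. \qed

\end{document}
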